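\documentclass[aps,pre,preprint,nofootinbib,amsmath,amssymb]{revtex4-2}
\begin{document}

\title{Elementary derivation of the distribution of plane-wave transmission\\
through a thick disordered waveguide without time-reversal symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the formulas of van Langen, Brouwer, and Beenakker
for the distributions of the transmittances $T_n$ and $T_{mn}$ of a disordered
waveguide. The setting is the isotropic Dorokhov-Mello-Pereyra-Kumar model
with broken time-reversal symmetry, in the limit of many modes at an arbitrary
fixed ratio of length to localization length. The distribution function is the
average of a polynomial that interpolates an exponential at the inverse
transmission eigenvalues. The antisymmetry of one determinant reduces this
average to uncoupled first-order ordinary differential equations. The tails,
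and the Gaussian, Rayleigh, and lognormal limits, are derived as consequences.
\end{abstract}
\maketitle

The sample-to-sample fluctuations of the power carried through a disordered
waveguide were first calculated by Gertsenshtein and Vasil'ev \cite{GV}, for a
single propagating mode. When $N$ modes propagate, the quantities of interest
are built from the $N\times N$ transmission matrix $t$,
\begin{equation}
T_{mn}=|t_{mn}|^2,\qquad T_n=\sum_m T_{mn},\qquad T=\sum_n T_n .
\end{equation}
A plane wave incident in mode $n$ produces a speckle of intensity $T_{mn}$ in
mode $m$ and a total transmitted intensity $T_n$, while $T$ is the
dimensionless conductance. For large $N$ their statistics is governed by the
parameter $z=L/Nl$, where $L$ is the length of the waveguide and $l$ the mean
free path.

The diffusive regime $z\ll1$ was treated by Nieuwenhuizen and van Rossum
\cite{NR} and by Kogan and Kaveh \cite{KK}. Van Langen, Brouwer, and Beenakker
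\cite{LBB} then obtained the distributions of $T_n$ and $T_{mn}$ at all $z$,
for broken time-reversal symmetry. They inverted a Laplace transform taken
from Rejaei's solution \cite{Rejaei} of the supersymmetric $\sigma$ model. That
model is tied to the Dorokhov-Mello-Pereyra-Kumar (DMPK) equation \cite{DMPK}
by the work of Brouwer and Frahm \cite{BF}, who showed that a generating
function satisfies the same partial differential equation in both theories.
Supersymmetry could be avoided by solving that equation directly. One could
also start from the joint eigenvalue density of Beenakker and Rejaei
\cite{BR}, biorthogonalize it as was done by Frahm \cite{Frahm} and recently
by Wang and Wolfs \cite{WW}, and apply a formula for ratios of characteristic
polynomials \cite{ASW}. Either way, one first solves a diffusion equation in
several variables and afterwards extracts the distribution from its transform.

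Here we give a proof that needs neither of these stages. We show that the
distribution function is itself the average of an interpolation polynomial,
and that interpolation turns the DMPK equation into a diagonal system of $N$
ordinary differential equations. The outcome is the main result of
Ref.~\cite{LBB}, Eqs.~(\ref{result}) below, for every $z>0$, including the
existence of the limit $N\to\infty$ and its normalization. Beyond the
definition of the model, the proof uses only textbook facts about
interpolation and about Legendre and Bessel functions. At the end we deduce
the tails and the limits $z\to0$ and $z\to\infty$. (The asymptotics in the
presence of time-reversal symmetry and the chaotic cavity, also discussed in
Ref.~\cite{LBB}, are separate from that result and are not considered.)

The model is that of Ref.~\cite{LBB}. In the decomposition
$t=U\sqrt{\tau}\,V$ the three factors are independent, $U$ and $V$ are Haar
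distributed unitary matrices, and $\tau={\rm diag}(\tau_1,\ldots,\tau_N)$. We
use the variables $\mu_j=1/\tau_j\in[1,\infty)$ and write
\begin{equation}
a(x)=x(x-1),\qquad D_x=\partial_x\,a(x)\,\partial_x,\qquad
\Delta=\prod_{i<j}(\mu_j-\mu_i).
\end{equation}
All $\mu_j$ equal $1$ at $z=0$. For broken time-reversal symmetry the DMPK
equation says that averages evolve according to
\begin{equation}
\frac{d}{dz}\langle\Phi\rangle=\langle{\cal L}\Phi\rangle,\qquad
{\cal L}=\Delta^{-2}\sum_j\partial_{\mu_j}\,a(\mu_j)\,\Delta^2\,
\partial_{\mu_j}.
\label{dmpk}
\end{equation}
Here $\Phi$ is any smooth symmetric function on $[1,\infty)^N$ that is
polynomially bounded, together with each of its derivatives.\footnote{For
symmetric $\Phi$ the terms of ${\cal L}\Phi$ with denominator $\mu_i-\mu_j$
combine into difference quotients, so they are not singular. If
Eq.~(\ref{dmpk}) is postulated only for $\Phi$ of bounded support, it extends
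as follows. With $\sigma=\sum_j\mu_j$ one has
${\cal L}g(\sigma)=(2N\sigma-N^2)g'+g''\sum_ja(\mu_j)$. Take
$g=R^m\chi(\sigma/R)$, where $\chi(y)$ is smooth, nondecreasing, equal to $y^m$
for $y\le1$, and constant for $y\ge2$. Then $|{\cal L}g|\le{\rm const}\times g$
uniformly in $R$. Gronwall's inequality and $R\to\infty$ bound each
$\langle\sigma^m\rangle$ on finite intervals of $z$. A smooth cutoff of $\Phi$
at $\sigma\simeq R$ can then be removed by dominated convergence.}
We want the limiting distributions of $NT_n$ and $N^2T_{mn}$ as $N\to\infty$
at fixed $z$. We average first over $U,V$ and then over the $\mu_j$.

The first step is the reduction of Kogan and Kaveh \cite{KK}, which can be
seen as follows. Let $\gamma,\gamma'$ be independent vectors of $N$ standard
complex Gaussians. The $n$th column of $V$ is distributed as
$\gamma/|\gamma|$. Multiplication by $U$ gives the $n$th column of $t$ an
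independent isotropic direction $\gamma'/|\gamma'|$. Thus, in distribution,
\begin{equation}
NT_n=\frac{N}{|\gamma|^2}\,S,\qquad
N^2T_{mn}=\frac{N}{|\gamma'|^2}\,|\gamma'_m|^2\,NT_n,\qquad
S=\sum_j\frac{|\gamma_j|^2}{\mu_j}.
\label{gauss}
\end{equation}
The factors $N/|\gamma|^2$ and $N/|\gamma'|^2$ tend to $1$ by the law of large
numbers, and $\eta=|\gamma'_m|^2$ is an exponential variable of unit mean,
independent of $S$. It is therefore enough to find the limit law of $S$.

For fixed distinct $\mu_j$ the Laplace transform of $S$ has the partial
fraction expansion
\begin{equation}
\prod_j\frac{\mu_j}{\mu_j+s}=\sum_j\frac{\mu_j}{\mu_j+s}
\prod_{i\ne j}\frac{\mu_i}{\mu_i-\mu_j},
\label{partial}
\end{equation}
which gives the familiar formula for a sum of exponential variables,
\begin{equation}
{\rm Prob}(S>u\,|\,\mu)=\sum_je^{-u\mu_j}\prod_{i\ne j}
\frac{\mu_i}{\mu_i-\mu_j},\qquad u>0 .
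\label{lagrange}
\end{equation}
This is Lagrange's interpolation formula. For a smooth function $g$ on
$[1,\infty)$, let $Ig(x)$ denote the polynomial of degree less than $N$ that
agrees with $g$ at $\mu_1,\ldots,\mu_N$. The right-hand side of
Eq.~(\ref{lagrange}) is $Ig(0)$ for $g(x)=e^{-ux}$.

Coincident nodes cause no difficulty. In Newton's form
\begin{equation}
Ig(x)=\sum_{j=0}^{N-1}g[\mu_1,\ldots,\mu_{j+1}]\prod_{i\le j}(x-\mu_i),
\label{newton}
\end{equation}
the divided difference is the mean of $g^{(j)}(\sum_i\alpha_i\mu_i)/j!$ over
the simplex of weights $\alpha_i\ge0$, $\sum_{i\le j+1}\alpha_i=1$ (the
Hermite-Genocchi formula). So the coefficients of $Ig$ are smooth symmetric
functions on all of $[1,\infty)^N$, and at $z=0$ the interpolant is the Taylor
polynomial of $g$ about $x=1$. The identification of
${\rm Prob}(S>u\,|\,\mu)$ with $Ig(0)$ holds everywhere by continuity.

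The second step, the average over the $\mu_j$, rests on one identity:
\begin{equation}
({\cal L}+D_x)\,Ig=I(Dg).
\label{key}
\end{equation}
Both sides are polynomials in $x$ of degree less than $N$. By continuity we
may take the nodes distinct, and then it suffices to compare the two sides at
$x=\mu_j$. Let $r=g(x)-Ig(x)$ be the interpolation error. The product
$r\Delta$ is the determinant with rows
\[
\bigl(1,\;y,\;\ldots,\;y^{N-1},\;g(y)\bigr),\qquad y=\mu_1,\ldots,\mu_N,x,
\]
as one sees by subtracting $Ig(y)$ from the last column. It is antisymmetric
in all $N+1$ variables, and it stays so under a symmetric operator. Hence
\begin{equation}
\Bigl(D_x+\sum_iD_{\mu_i}\Bigr)(r\Delta)
=\Delta\,({\cal L}+D_x)\,r+r\sum_iD_{\mu_i}\Delta
\end{equation}
vanishes at $x=\mu_j$. (The equality is the product rule.) Since $r$ vanishes
there too, so does $({\cal L}+D_x)r=Dg-({\cal L}+D_x)Ig$. This proves
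Eq.~(\ref{key}).

The antisymmetry at work here is the free-fermion structure discovered in
Ref.~\cite{BR}. For $g(x)=1/(x+s)$, Eq.~(\ref{key}) is equivalent to the
unitary case of the identity between two Laplacians in Ref.~\cite{BF}.
Lagrange polynomials and backward diffusion of polynomials are also known
tools for the correlation kernels of non-colliding particles
\cite{Katori,Assiotis}. The simplification comes from leaving $g$ arbitrary,
so that we can insert an eigenfunction of $D$.

With the abbreviation $E_p=\frac14[(2p+1)^2+k^2]$, Legendre's equation reads
\begin{equation}
(D+E_0)\phi_k=0,\qquad (D+E_0)P_p(1-2x)=E_p\,P_p(1-2x),
\label{legendre}
\end{equation}
for the conical function $\phi_k(x)=P_{(ik-1)/2}(2x-1)$, $k\ge0$, and the
Legendre polynomials $P_p$. Because
\begin{equation}
(D+E_0)(1-x)^j=E_j(1-x)^j-j^2(1-x)^{j-1},
\label{monomial}
\end{equation}
the Taylor series $\phi_k=\sum_jc_j(1-x)^j$ has $c_0=1$ and
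$c_{j+1}=E_jc_j/(j+1)^2$. We also have the bound
\begin{equation}
|\phi_k^{(j)}(x)|\le|\phi_k^{(j)}(1)|=j!\,c_j,\qquad x\ge1 .
\label{bound}
\end{equation}
Indeed, $y=\phi_k^{(j)}$ satisfies $ay''+(j+1)a'y'+E_jy=0$, so Sonin's
function $E_jy^2+ay'^2$ has derivative $-(2j+1)a'y'^2\le0$. By
Eqs.~(\ref{newton}) and (\ref{bound}), the coefficients of $I\phi_k$ and their
derivatives are bounded by polynomials in $k$ and the $\mu_j$. In particular
Eq.~(\ref{dmpk}) applies to them.

The average $q(z,x)=\langle I\phi_k(x)\rangle$ is a polynomial in $x$ of degree
less than $N$. It satisfies
\begin{equation}
\partial_zq=-(D+E_0)\,q,\qquad (D+E_0)\,q(0,x)=N^2c_N(1-x)^{N-1}.
\label{ode}
\end{equation}
The first equation is the average of Eq.~(\ref{key}). The second holds because
$q(0,x)=\sum_{j<N}c_j(1-x)^j$, on which Eq.~(\ref{monomial}) telescopes. Both
are diagonal in the basis $P_p(1-2x)$, $p<N$, whose elements are orthogonal on
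$[0,1]$ with squared norm $1/(2p+1)$ and equal $1$ at $x=0$. Therefore
\begin{equation}
\langle I\phi_k(0)\rangle=B_N(k)\sum_{p<N}A_{Np}\,\frac{2p+1}{E_p}\,e^{-zE_p},
\label{mode}
\end{equation}
where
\begin{subequations}
\begin{align}
A_{Np}&=\int_0^1dx\,N(1-x)^{N-1}P_p(1-2x),\\
B_N(k)&=Nc_N=N\prod_{j=1}^N\Bigl(1-\frac1{2j}\Bigr)^2\;
\prod_{j=1}^N\Bigl(1+\frac{k^2}{(2j-1)^2}\Bigr).
\end{align}
\end{subequations}

To return to the exponential we use the classical Mehler-Fock pair
\cite{tables}
\begin{subequations}
\begin{align}
\psi_k(u)&\equiv\int_1^\infty dx\,e^{-ux}\phi_k(x)
=\frac{K_{ik/2}(u/2)}{(\pi ue^u)^{1/2}},\label{psi}\\
e^{-ux}&=\tfrac12\int_0^\infty dk\,k\tanh(\tfrac12\pi k)\,\psi_k(u)\,\phi_k(x),
\label{MF}
\end{align}
\end{subequations}
valid for $u>0$ and $x\ge1$. The Macdonald function obeys
$|K_{i\kappa}(b)|\le e^{-\delta\kappa}K_0(b\cos\delta)$ for
$0\le\delta<\pi/2$, by a shift of contour in
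$K_{i\kappa}(b)=\frac12\int_{-\infty}^{\infty}dy\,e^{-b\cosh y+i\kappa y}$. So
$|\psi_k|\le\psi_0$, and $\psi_k$ decays exponentially in $k$. In view of the
polynomial bounds above, we may interpolate and average Eq.~(\ref{MF}) under
the integral sign. Equations (\ref{lagrange}) and (\ref{mode}) then give, for
every $N$,
\begin{align}
{\rm Prob}(S>u)&=2\sum_{p<N}\int_0^\infty dk\,A_{Np}\,B_N(k)\,f_p(k)
\tanh(\tfrac12\pi k)\,\psi_k(u),\label{finite}\\
f_p(k)&=\frac{(2p+1)k}{(2p+1)^2+k^2}
\exp\Bigl(-\frac z4\bigl[(2p+1)^2+k^2\bigr]\Bigr).
\end{align}
(As a check, the integral of Eq.~(\ref{finite}) over $u$ is Frahm's finite-$N$
formula for $\langle T\rangle$ \cite{Frahm}.)

Now let $N\to\infty$. The weight $N(1-x)^{N-1}$ is a probability density that
concentrates at $x=0$, so $|A_{Np}|\le1$ and $A_{Np}\to1$. By the products of
Wallis and Euler, $B_N(k)$ increases to $\pi^{-1}\cosh\frac12\pi k$. The
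Gaussian factor in $f_p$ provides dominated convergence, hence
\begin{equation}
{\rm Prob}(S>u)\to G(u)=\frac2\pi\sum_{p=0}^\infty\int_0^\infty dk\,
f_p(k)\sinh(\tfrac12\pi k)\,\psi_k(u).
\label{G}
\end{equation}
Since $G(u)\le{\rm const}\times\psi_0(u)\to0$ for $u\to\infty$, the variable $S$
converges in distribution to a finite limit ${\cal T}_n\ge0$. Write
$F(s)=\langle e^{-s{\cal T}_n}\rangle
=\lim\langle\prod_j(1+s\tau_j)^{-1}\rangle$.

It remains to see that no probability accumulates at ${\cal T}_n=0$. Direct
differentiation gives the known relation ${\cal L}T=-T^2$ \cite{BF}, and hence
\[
{\cal L}\,T^{-1}=1+2T^{-3}\sum_j\tau_j^2(1-\tau_j)\le1+2T^{-1}.
\]
Thus $\langle T^{-1}\rangle\le(\frac12+\frac1N)e^{2z}-\frac12$. Because
$\prod_j(1+s\tau_j)\ge sT$, we obtain
\begin{equation}
F(s)\le(e^{2z}-1)/2s,
\label{noatom}
\end{equation}
and $s\to\infty$ shows that ${\cal T}_n>0$ with probability one.

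We have arrived at the main result. \emph{In the isotropic model
(\ref{dmpk}), as $N\to\infty$ at any fixed $z=L/Nl>0$, the pair
$(NT_n,N^2T_{mn})$ converges in distribution to $({\cal T}_n,{\cal T}_{mn})$,
where ${\cal T}_{mn}=\eta{\cal T}_n$ and $\eta$ is an independent exponential
variable of unit mean. The density ${\cal P}$ of ${\cal T}_n$, the density
${\cal Q}$ of ${\cal T}_{mn}$, and the Laplace transform of ${\cal P}$ are}
\begin{subequations}
\label{result}
\begin{align}
{\cal P}(u)&=-\sum_{p=0}^\infty\int_0^\infty dk\,f_p(k)\sinh(\tfrac12\pi k)\,
\frac{\partial}{\partial u}\frac{2K_{ik/2}(u/2)}{(\pi^3ue^u)^{1/2}},
\label{P}\\
{\cal Q}(w)&=\int_0^\infty du\,u^{-1}e^{-w/u}\,{\cal P}(u),\label{Q}\\
F(s)&=1-2s\sum_{p=0}^\infty\int_0^\infty dk\,f_p(k)\tanh(\tfrac12\pi k)\,
P_{(ik-1)/2}(1+2s).\label{F}
\end{align}
\end{subequations}
Equation (\ref{P}) is $-G'(u)$, where we may differentiate under the integral
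because $|\psi_k'(u)|\le\int_1^\infty dx\,xe^{-ux}$. Equation (\ref{Q}) is the
density of the product $\eta{\cal T}_n$ obtained from Eq.~(\ref{gauss}).
Equation (\ref{F}) is $1-s\int_0^\infty du\,e^{-su}G(u)$, evaluated with
Mehler's integral \cite{tables},
\[
\int_0^\infty du\,e^{-su}\psi_k(u)=\int_1^\infty dx\,\frac{\phi_k(x)}{x+s}
=\frac{\pi\,\phi_k(1+s)}{\cosh\frac12\pi k}.
\]
The integrations may be interchanged because $\psi_0$ is integrable. This
completes the proof. The formulas are those of Ref.~\cite{LBB}, apart from the
overall minus sign in Eq.~(\ref{P}), which is required by Eq.~(\ref{F}) but is
missing in the preprint of that paper.

We turn to the consequences, always with the limit $N\to\infty$ taken first.
Since $|\phi_k|\le1=\phi_k(1)$, Eq.~(\ref{psi}) shows that
$-ue^u\psi_k'(u)\to1$ as $u\to\infty$, with a bound independent of $k$. At
fixed $z$ the tails are therefore
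\begin{equation}
{\cal P}(u)\sim C\,u^{-1}e^{-u},\qquad
{\cal Q}(w)\sim C\sqrt\pi\,w^{-3/4}e^{-2\sqrt w},
\end{equation}
with $C=(2/\pi)\sum_p\int_0^\infty dk\,f_p(k)\sinh\frac12\pi k>0$. The second
follows from the first: any bounded range of $u$ contributes to Eq.~(\ref{Q})
an amount exponentially small in $w$, and
$\int_0^\infty du\,u^{-2}e^{-u-w/u}=2w^{-1/2}K_1(2\sqrt w)$.

For the dependence on length, note that differentiating Eq.~(\ref{F}) with
respect to $z$ removes the denominator of $f_p$, after which the sum and the
integral separate. For $s>0$, Eq.~(\ref{noatom}) gives $F\to0$ as $z\to0$, so
\begin{subequations}
\begin{align}
F(s)&=s\int_0^zdz'\,\theta(z')\,h(z',s),\qquad
\theta(z)=\sum_{p=0}^\infty(2p+1)e^{-p(p+1)z},\label{factor}\\
h(z,s)&=\tfrac12\int_0^\infty dk\,k\tanh(\tfrac12\pi k)\,e^{-zE_0}\phi_k(1+s)
\nonumber\\
&=\frac{2e^{-z/4}}{\sqrt{\pi z^3}}\int_\rho^\infty
\frac{dy\;y\,e^{-y^2/z}}{\sqrt{\sinh(y+\rho)\sinh(y-\rho)}},
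\qquad s=\sinh^2\rho .\label{heat}
\end{align}
\end{subequations}
The function $h$ is the single-mode density of Ref.~\cite{GV}, and
Eq.~(\ref{heat}) equates the two standard forms of the heat kernel of the
hyperbolic plane \cite{McKean}.

In the diffusive limit $z\to0$ one has $\theta(z)\sim1/z$. The substitution
$y^2=\rho^2+zv$ gives
\[
h(z,s)=\frac{e^{-z/4-\rho^2/z}}{z}\int_0^\infty\frac{dv\,e^{-v}}{\sqrt{\pi v}}
\left[\frac{y+\rho}{\sinh(y+\rho)}\,\frac{y-\rho}{\sinh(y-\rho)}\right]^{1/2}.
\]
The bracket is at most $1$ and tends to $2\rho/\sinh2\rho$, uniformly for
bounded $\rho$ and $v$. As
$\int_0^zdz'\,z'^{-2}e^{-\rho^2/z'}=\rho^{-2}e^{-\rho^2/z}$, we find
\begin{equation}
F(s)=[1+o(1)]\,\frac{\sinh^2\rho}{\rho^2}
\left(\frac{2\rho}{\sinh2\rho}\right)^{1/2}e^{-\rho^2/z},
\end{equation}
uniformly for bounded $s>0$. The exponent is that of Refs.~\cite{NR,KK}, and
the prefactor is the correction given in Ref.~\cite{LBB}. Put $s=\alpha\sqrt z$
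and use $\rho^2=s-s^2/3+O(s^3)$. Then
$\langle\exp[-\alpha\sqrt z\,({\cal T}_n-1/z)]\rangle\to e^{\alpha^2/3}$ for
every $\alpha>0$. Convergence to a moment generating function on an open
interval implies convergence in distribution \cite{MRS}. So
$\sqrt z\,({\cal T}_n-1/z)$ becomes Gaussian with zero mean and variance
$2/3$, and $z{\cal T}_{mn}$ tends to $\eta$, which is Rayleigh's law.

For the localized limit, observe that $F\to1$ as $z\to\infty$ at fixed $s$, by
Eq.~(\ref{F}). Thus $s\,\theta(z')h(z',s)$ is a probability density in $z'$.
Let $\rho\to\infty$ with $z'=2\rho+2\omega\sqrt\rho$ and $\omega$ fixed. Then
$\theta\to1$, $s\sim e^{2\rho}/4$, and
$e^{-z'/4-\rho^2/z'}\sim e^{-\rho-\omega^2/2}$. With $y=\rho+v$, dominated
convergence shows that the $y$ integral in Eq.~(\ref{heat}) is asymptotic to
\[
2\rho\,e^{-\rho-\rho^2/z'}\int_0^\infty\frac{dv\,e^{-v}}{\sqrt{e^{2v}-1}}
=2\rho\,e^{-\rho-\rho^2/z'} .
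\]
Altogether $s\theta h\,dz'/d\omega\to(2\pi)^{-1/2}e^{-\omega^2/2}$. By
Scheff\'e's lemma the distribution functions converge uniformly. If
$z\to\infty$ with $\ln s=z-\omega\sqrt{2z}$, then
$(z-2\rho)/(2\sqrt\rho)\to\omega$, and consequently
\begin{equation}
{\rm Prob}\bigl(\ln{\cal T}_n-\ln\eta<-z+\omega\sqrt{2z}\bigr)=F(s)\to
\int_{-\infty}^\omega\frac{d\omega'}{\sqrt{2\pi}}\,e^{-\omega'^2/2}.
\end{equation}
On the scale $\sqrt z$ the term $\ln\eta$ is negligible. Both $\ln{\cal T}_n$
and $\ln{\cal T}_{mn}$ are therefore asymptotically normal, with mean $-z$ and
variance $2z$.

In summary, the thick-waveguide distributions of $T_n$ and $T_{mn}$ for broken
time-reversal symmetry follow from two facts about polynomial interpolation.
It gives the distribution function of a sum of exponential variables,
Eq.~(\ref{lagrange}), and it converts the $N$-mode DMPK operator into the
single-mode one, Eq.~(\ref{key}). The second fact uses that the weight in
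Eq.~(\ref{dmpk}) is the square of a Vandermonde determinant, so the argument
does not cover waveguides with time-reversal symmetry.

\end{document}
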